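# Identification and Estimation of Time Preferences in Dynamic Binary Panel Models with Large Individual Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a binary panel with state dependence, today's choice changes tomorrow's payoffs, so behaviour depends on how the future is discounted. With no covariates and unrestricted individual effects, the data carry no information on discounting. We show that this changes when the effects have a smooth density whose scale $\sigma$ tends to infinity. Suppose that individuals share a nonzero dynamic parameter, a distribution of serially independent errors and a discount function, and that they foresee their own behaviour. Long panels then identify the entire discount function, which may be any non-increasing summable sequence. The error distribution is unknown, apart from regularity conditions. Initial conditions are unrestricted, and no covariate is needed. For exponential discounting without covariates, we estimate the discount factor from $n$ individuals at the minimax rate $\sqrt{\sigma/n}+1/\sigma$. In the probit model with positive state dependence, five waves suffice and four do not. With an unknown error distribution, the rate is attained under a relevance condition when the number of waves grows faster than $\log n$.

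## 1 Introduction

Binary panels record repeated decisions, such as whether to work or whether to keep a supplier. Suppose that $n$ independent individuals are observed in waves $t=0,\dots,T$. The usual model for their choices is

$$d_{it}=I(\tau_i+\gamma d_{i,t-1}+x_{it}'\beta+\epsilon_{it}>0),\qquad t\ge1,\tag{1}$$

where $I(\cdot)$ is the indicator function, $\tau_i$ is an unobserved individual effect, $x_{it}$ is a covariate vector and the errors $\epsilon_{it}$ are independent and identically distributed. The parameter $\gamma$ measures state dependence (Heckman, 1981).

Model (1) describes an individual who receives the payoff

$$U_{it}=d_{it}(\tau_i+\gamma d_{i,t-1}+x_{it}'\beta+\epsilon_{it})$$

and disregards the future. But if working today makes it easier to work tomorrow, she has a reason to look ahead. She then evaluates her choice by

$$E_t\sum_{k\ge0}w_kU_{i,t+k},\qquad w_0=1,\tag{2}$$

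where $w=(w_k)$ is her discount function. Model (1) has $w_k=0$ for $k\ge1$. Exponential discounting has $w_k=\delta^k$, and present bias is usually modelled by $w_k=\alpha\delta^k$ for $k\ge1$ (Laibson, 1997). We ask: *do runs patterns reveal how people discount the future?*

In general they do not (Rust, 1994; Magnac and Thesmar, 2002), and positive results use further structure. The discount factor $\delta$ has been identified, sometimes only up to a finite set, from exclusion restrictions (Abbring and Daljord, 2020), linear payoffs (Komarova et al., 2018), shape restrictions across observed states (Hao, Kasahara and Shimotsu, 2025) and choice probabilities that change over time (Liu and Lin, 2026). Present bias is studied through exclusion restrictions by Abbring, Daljord and Iskhakov (2025) and through history dependence by Levy and Schiraldi (2020). Heidhues and Strack (2021) show that stopping times alone do not identify it when the payoff distribution is unknown. Norets and Tang (2014) and Buchholz, Shum and Xu (2021) allow an unknown error distribution and take $\delta$ as given. Aguirregabiria, Gu and Luo (2021) allow unrestricted individual effects in a forward-looking logit model. They identify $\gamma$ by conditioning the continuation value away, and with it the discount factor.

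Our starting point is the work of Gao, Bergsma and Yao (2017) on model (1) with normal errors. They noticed that if the scale $\sigma$ of the effects is large, the density of $\tau_i$ is nearly flat among the individuals who switch, and they used this to estimate $\gamma$ and $\beta$.

We use the same flatness to recover time preferences. Without covariates, a forward-looking individual obeys (1) with $\tau_i$ replaced by an index $v_i$, which adds a continuation value to $\tau_i$. When $\gamma>0$ and discounting is exponential, the continuation value rises fastest for individuals near indifference. A flat density of $\tau_i$ therefore produces a density of $v_i$ with a dip, whose depth is proportional to $\delta$. For other discount functions, the shape of the distortion determines every $w_k$. The reasoning resembles that of bunching estimators (Saez, 2010), and $\tau_i$ acts as an unobserved version of the special regressor of Lewbel (2000). As with bunching (Blomquist et al., 2021), smoothness of the underlying density is a substantive assumption.

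Our main result, Theorem 1, concerns long panels in the limit $\sigma\to\infty$. If $\gamma\ne0$ and individuals foresee their own behaviour, any common non-increasing summable discount function is identified, without knowledge of the error distribution. We know of no earlier result that recovers a nonparametric discount function from binary runs patterns alone.

The other theorems concern estimation under exponential discounting without covariates. Theorem 2 gives an estimator of $\delta$ that does not use the error distribution. It requires $T/\log n\to\infty$ and a relevance condition, which one fixed choice of weight function meets for all symmetric, strictly unimodal errors. Theorem 3 shows that five waves, but not four, determine $(\gamma,\delta)$ in the probit model with $\gamma>0$. Theorem 4 shows that both estimators of $\delta$ have the best possible rate.

Section 2 presents the methods and their properties. Section 3 works out an example in closed form. The proofs are in the Appendix.

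## 2 Identification and estimation methods

Individuals are independent and identically distributed. Put $F(y)=P(y+\epsilon_{it}>0)$. An individual sees $x_{it}$ and $\epsilon_{it}$ before choosing $d_{it}$, and maximises (2) knowing the rule that she will follow later. A *stationary equilibrium* is a vector $v=(v_x)$ such that the rule

$$d_{it}=I(v_{x_{it}}+\gamma d_{i,t-1}+\epsilon_{it}>0)\tag{3}$$

is best today when it is followed at all later dates. Under exponential discounting this is the usual optimal policy. We impose three conditions.

> **C1** The density of $\tau_i$ is $\sigma^{-1}h(\cdot/\sigma)$, where $h\le L$, $h(0)\ge1/L$ and $h$ has Lipschitz constant at most $L$. The law of $(d_{i0},x_{i0})$ given $\tau_i$ is unrestricted. This law and $h$ may change with $\sigma$, but $L$ may not.
>
> **C2** We have $\gamma\ne0$. The errors are independent of $\tau_i$, $d_{i0}$ and the covariates, and have finite variance. The function $F$ is strictly increasing on $\mathbb R$ and has a bounded density. The covariates form an irreducible Markov chain on a finite set $\mathcal X$, which may be a single point. Its transition matrix $M$ does not depend on $\tau_i$ or on the choices.
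>
> **C3** We have $1=w_0\ge w_1\ge\dots\ge0$ and $\sum_k w_k<\infty$. Individual $i$ follows a stationary equilibrium $v(\tau_i)$, where $v(\cdot)$ is measurable and does not depend on $\sigma$.

Condition C3 allows multiple equilibria, with an unknown selection among them. Define

$$D(y)=F(y+\gamma)-F(y),\quad A(y)=\int_y^{y+\gamma}F(u)\,du,\quad W(z)=\sum_{k\ge0}w_kz^k,\quad \chi(z)=\frac{W(z)-1}{zW(z)}.$$

Since $W(z)=1/\{1-z\chi(z)\}$, the function $\chi$ determines $w$. Exponential discounting gives $\chi\equiv\delta$, and present bias gives $\chi(z)=\alpha\delta/\{1-(1-\alpha)\delta z\}$.

**Proposition 1.** Let C1–C3 hold.

(i) The function $\chi$ is analytic in $|z|<1$. Put $C_x=v_x-\tau-x'\beta$, $\mathbf D=\operatorname{diag}\{D(v_x)\}$ and $\mathbf A=(A(v_x))_{x\in\mathcal X}$. Then $v$ is a stationary equilibrium if and only if

$$C=\chi(M\mathbf D)\,M\mathbf A.\tag{4}$$

Equilibria exist, and $C$ is bounded uniformly over all $\tau$ and all equilibria. The equilibrium is unique if $w_k=\delta^k$.

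(ii) Suppose that there are no covariates and $w_k=\delta^k$. Then $\tau=v-\delta A(v)$, the density of $v_i=v(\tau_i)$ is at most $2L/\sigma$, and for every integrable $g$,

$$\Big|\sigma Eg(v_i)-h(0)\int g(v)\{1-\delta D(v)\}\,dv\Big|\le\frac{2L}{\sigma}\int(|v|+|\gamma|)\,|g(v)|\,dv.\tag{5}$$

The factor $1-\delta D$ in (5) is the dip described above. When there are no covariates, we write

$$a=F(v),\qquad b=F(v+\gamma),\qquad q=1-b,\qquad D=b-a.$$

Thus $a$ is the probability of entering state 1 and $q$ is the probability of leaving it. Unmarked integrals are over $v\in\mathbb R$.

### 2.1 Identification of the discount function when $F$ is unknown

The chain $(d_{i,t-1},x_{it})$ is irreducible. An infinite history therefore reveals $M$ and the vector of choice probabilities $p(\tau_i)$, where

$$p(\tau)=\big(F(v_x(\tau)),\,F(v_x(\tau)+\gamma)\big)_{x\in\mathcal X}\in(0,1)^{2|\mathcal X|}.$$

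Let $\nu$ be the image of Lebesgue measure under $\tau\mapsto p(\tau)$. By Proposition 1(i), a compact subset of the open cube has a bounded preimage. Hence, for Borel subsets $B_1,B_2$ of such a set with $\nu(B_2)>0$, condition C1 gives

$$\lim_{\sigma\to\infty}\frac{P\{p(\tau_i)\in B_1\}}{P\{p(\tau_i)\in B_2\}}=\frac{\nu(B_1)}{\nu(B_2)}.$$

So long panels with large effects determine $M$, and they determine $\nu$ up to a positive factor.

**Theorem 1.** Let two structures $(F,\gamma,\beta,w)$ and $(\tilde F,\tilde\gamma,\tilde\beta,\tilde w)$ satisfy C2 and C3 with the same $\mathcal X$ and $M$. If $\nu$ and $\tilde\nu$ are proportional, then

$$\tilde w_k=w_k\quad\text{for all }k.$$

Moreover, there is a $\kappa>0$ such that $\tilde\gamma=\kappa\gamma$ and $(x_1-x_2)'\tilde\beta=\kappa(x_1-x_2)'\beta$ for all $x_1,x_2\in\mathcal X$. If the first structure has a unique equilibrium for every $\tau$, then also $\tilde F(\kappa y+c_0)=F(y)$ for some constant $c_0$ and all $y$.

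**Remark 1.** (i) The constants $\kappa$ and $c_0$ reflect only the unit of utility and the division of a constant between $\tau_i$ and $\epsilon_{it}$.

(ii) Some restriction on the effects is necessary. Without covariates, any law of $v_i$ is compatible with any $w$ in C3, on setting $\tau_i=v_i-\chi(D(v_i))A(v_i)$, provided that this map is one-to-one. In particular, it is compatible with every exponential discount factor.

(iii) Theorem 1 is a statement about identification, and its proof uses individuals with small choice probabilities. We give no rate for estimating a general $w_k$.

In a parametric family, finitely many waves are enough. Without covariates, put

$$\mu_{jk}=\int a^jq^k\,d\nu,\qquad j,k\ge1.$$

By Lemma 2 in the Appendix, if $j+k\le T$ then some function of $(d_{i0},\dots,d_{iT})$ has conditional mean $a^jq^k$ given $(v_i,d_{i0})$. The ratios $\mu_{jk}/\mu_{11}$ are therefore limits of ratios of observable means.

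**Corollary.** Suppose that there are no covariates, $F$ is the standard normal distribution function $\Phi$, and $w_k=\alpha\delta^k$ for $k\ge1$. Let $\Theta$ be a compact set of values $(\gamma,\alpha,\delta)$ with $\gamma\neq0$, $0<\alpha\le1$ and $0<\delta<1$, at each of which the equilibrium is unique for every $\tau$. Then there is a finite $T$, depending on $\Theta$, such that the ratios $\mu_{jk}/\mu_{11}$ with $j+k\le T$ determine $(\gamma,\alpha,\delta)$ within $\Theta$.

### 2.2 Estimation of $\delta$ when $F$ is unknown

In this subsection and the next there are no covariates, and $w_k=\delta^k$ with $0\le\delta<1$. Limits are taken as $\sigma\to\infty$ and $n/\sigma\to\infty$, with $F$ and $\gamma$ fixed. Put

$$r_n=\sqrt{\sigma/n}+1/\sigma.$$

Let $\psi$ be continuous on $[0,1]$ and zero near both endpoints. Translation invariance gives $\int\{\psi(b)-\psi(a)\}=0$. By (5),

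$$\sigma E\Big\{\frac{\psi(b_i)-\psi(a_i)}{1-s(b_i-a_i)}\Big\}=h(0)(s-\delta)K(s)+O(1/\sigma),\qquad K(s)=\int\frac{\{\psi(b)-\psi(a)\}D}{1-sD},\tag{6}$$

for $0\le s\le1$, where $a_i,b_i$ are the values of $a,b$ at $v_i$. The left side involves only transition probabilities, so this is a moment condition for $\delta$ that does not require $F$ or $\gamma$. Call $\psi$ *relevant* if $K$ has no zero in $[0,1]$.

**Proposition 2.** For every $F$ and $\gamma$ in C2, some $\psi$ is relevant. If the density of $F$ is symmetric and strictly unimodal, every $\psi\not\equiv0$ with $(u-\frac12)\psi(u)\ge0$ is relevant.

To construct a sample version of (6), let $X_{i1},X_{i2},\dots$ be the successive values of $d_{it}$ at the times when $d_{i,t-1}=0$. Let $Y_{i1},Y_{i2},\dots$ be those at the times when $d_{i,t-1}=1$. For an integer $m$, let $\bar X_i$ and $\bar Y_i$ be the means of the first $m$ terms. If at least $2m$ terms of both sequences are observed, put

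$$Z_i(s)=\{\psi(\bar Y_i)-\psi(\bar X_i)\}\sum_{k=0}^ms^k\prod_{l=1}^k(Y_{i,m+l}-X_{i,m+l}).\tag{7}$$

Otherwise put $Z_i(s)=0$. Let $\hat\delta$ minimise $|\sum_iZ_i(s)|$ over $s\in[0,1]$, and write $\dot Z_i=dZ_i/ds$.

**Theorem 2.** Let C1 and C2 hold, let $\psi$ be relevant, and let $m/\log n\to\infty$ and $m/T\to0$.

(i) We have $\hat\delta-\delta=O_p(r_n)$, uniformly in $\delta$, $h$ and the initial conditions.

(ii) If $\delta\in(0,1)$ is fixed and $n/\sigma^3\to0$, then

$$\frac{|\sum_i\dot Z_i(\hat\delta)|}{\{\sum_iZ_i(\hat\delta)^2\}^{1/2}}\,(\hat\delta-\delta)\xrightarrow{d}N(0,1).$$

If $T/\log n\to\infty$, one may take $m=\lfloor\sqrt{T\log n}\rfloor$. Part (ii) covers $\sigma$ proportional to $\sqrt n$, the regime of Gao, Bergsma and Yao (2017).

### 2.3 Simultaneous estimation of $\gamma$ and $\delta$ in the probit model

Let $F=\Phi$, $\gamma>0$ and $T=4$. Writing runs patterns as strings, put

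$$
\begin{aligned}
\xi_{i1}&=I(d_{i0}d_{i1}d_{i2}\in\{010,101\}),\\
\xi_{i2}&=I(d_{i0}\cdots d_{i3}\in\{0110,1001\})-I(d_{i0}\cdots d_{i3}\in\{0101,1010\}),\\
\xi_{i3}&=I(d_{i0}\cdots d_{i4}\in\{01010,10101\}).
\end{aligned}
$$

Given $v_i$, these have means $aq$, $aqD$ and $a^2q^2$, for either value of $d_{i0}$. By (5), the ratio $\hat G=\sum_i(\xi_{i2},\xi_{i3})'/\sum_i\xi_{i1}$ estimates $G=(G_1,G_2)'$, where

$$G_1(\gamma,\delta)=\frac{\int aqD(1-\delta D)}{\int aq(1-\delta D)},\qquad G_2(\gamma,\delta)=\frac{\int a^2q^2(1-\delta D)}{\int aq(1-\delta D)}.\tag{8}$$

Write $\theta=(\gamma,\delta)'$. Let $\hat\theta$ minimise $\|G-\hat G\|$ over $[\gamma_1,\gamma_2]\times[0,1]$, where $0<\gamma_1<\gamma<\gamma_2$. With $\hat J$ the Jacobian of $G$ at $\hat\theta$, put

$$\hat\zeta_i=(\xi_{i2},\xi_{i3})'-\hat G\xi_{i1},\qquad \hat V=\Big(\sum_i\xi_{i1}\Big)^{-2}\hat J^{-1}\Big(\sum_i\hat\zeta_i\hat\zeta_i'\Big)(\hat J^{-1})'.$$

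**Theorem 3.** For the probit model with $\gamma>0$, the following hold under C1 and C2.

(i) The map $G$ is one-to-one on $(0,\infty)\times[0,1]$, and its Jacobian is nonsingular there.

(ii) We have $\hat\theta-\theta=O_p(r_n)$, uniformly in $\delta$, $h$ and the initial conditions. If $\delta\in(0,1)$ is fixed and $n/\sigma^3\to0$, then $\hat V^{-1/2}(\hat\theta-\theta)$ is asymptotically standard bivariate normal.

(iii) Four waves are not enough. For each $\gamma>0$ and $\delta\in(0,1)$, there is an $\eta>0$ such that the following holds for all large $\sigma$. Some model with parameters $(\gamma,\delta)$ and normal effects of standard deviation $\sigma$ has a law of $(d_{i0},\dots,d_{i3})$ that is reproduced exactly with every discount factor in $(\delta-\eta,\delta+\eta)$. The reproducing models are probit models with normal effects of standard deviation in $[\sigma/2,2\sigma]$.

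The rate $r_n$ cannot be improved, even if $F$ and $\gamma$ are known and the panel is infinitely long.

**Theorem 4.** Fix $F$ and $\gamma$ satisfying C2, and let $L\ge3$. There is a $c>0$ such that for all $1\le\sigma\le n$, all $T\le\infty$ and every estimator $\check\delta$,

$$\sup P(|\check\delta-\delta|\ge c\,r_n)\ge1/4.$$

The supremum is over $\delta\in[0,1)$ and the densities $h$ allowed by C1, with $d_{i0}=0$.

**Remark 2.** The weight $1-\delta D$ is linear in $\delta$. Suppose that individuals have their own discount factors $\delta_i$, and that C1 holds given $\delta_i$ with density $h(\cdot\mid\delta_i)$. Averaging (5) gives the same inequality, with $h(0)$ replaced by $Eh(0\mid\delta_i)$ and $\delta$ replaced by

$$\bar\delta=E\{\delta_ih(0\mid\delta_i)\}/Eh(0\mid\delta_i)=E(\delta_i\mid\tau_i=0).$$

The proofs of Theorems 2 and 3(ii) use the law of $v_i$ only through (5) and the density bound. Both results therefore hold for $\bar\delta$.

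## 3 An example

For logistic errors and $\gamma>0$, the quantities in (8) have closed forms. Here $D=(e^\gamma-1)aq$, so

$$e^\gamma-1=E\xi_{i2}/E\xi_{i3}$$

for every distribution of the effects. This agrees with the identification of $\gamma$ by Chamberlain (1985) and Aguirregabiria, Gu and Luo (2021).

Large effects add a formula for $\delta$. Put $u=\coth(\gamma/2)$ and $S_k=\int D^k$. Direct differentiation gives $(D')^2=D^2(1-2uD+D^2)$, and hence

$$(\log D)''=D^2-uD,\qquad D''=D-3uD^2+2D^3.$$

We have $S_1=\gamma$, and integrating these identities gives $S_2=\gamma u-2$ and $S_3=(3uS_2-\gamma)/2$. Therefore

$$G_1=\frac{S_2-\delta S_3}{S_1-\delta S_2},\qquad \delta=\frac{S_2-G_1S_1}{S_3-G_1S_2}.$$

**Table 1.** Values of $G_1$ for logistic errors.

| $\gamma$ | $\delta=0$ | $\delta=0.5$ | $\delta=0.9$ |
|---|---|---|---|
| 1 | 0.164 | 0.161 | 0.158 |
| 2 | 0.313 | 0.302 | 0.290 |
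| 4 | 0.537 | 0.505 | 0.455 |

Discounting has a clear effect on the runs patterns when state dependence is strong. When it is weak, little is gained by looking ahead, and very many switchers are needed to estimate $\delta$.

## Appendix

The letter $c$ denotes positive constants, and $\phi$ is the standard normal density. Vectors indexed by $\mathcal X$ carry the maximum norm. The function $D$ is continuous, vanishes at $\pm\infty$ and satisfies $|D|<1$. Hence $\bar D=\sup|D|<1$ and $\|M\mathbf D\|\le\bar D$.

**Proof of Proposition 1.** (i) We use the Eneström–Kakeya argument. In the identity

$$(1-z)W(z)=1-\sum_{k\ge1}(w_{k-1}-w_k)z^k,$$

the numbers $w_{k-1}-w_k$ are non-negative and add to one. So $W$ has no zero in $|z|<1$, and $\chi(z)=\sum_k\chi_kz^k$ is analytic there.

Under rule (3), the expected payoff in a period with lagged choice $j$ and covariate $x$ is

$$E(v_x+\gamma j+\epsilon)_+-C_xF(v_x+\gamma j).$$

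The derivative of $E(y+\epsilon)_+$ is $F(y)$. The difference between the cases $j=1$ and $j=0$ is therefore $(\mathbf A-\mathbf DC)_x$.

Given the covariate path, choosing $d_t=1$ instead of $d_t=0$ changes the probability of $d_{t+k-1}=1$ by $\prod_{l=1}^{k-1}D(v_{x_{t+l}})$. It thus changes the expected value of $U_{t+k}$ by $\{(M\mathbf D)^{k-1}M(\mathbf A-\mathbf DC)\}_{x_t}$. Hence (3) is best today if and only if

$$C=\sum_{k\ge1}w_k(M\mathbf D)^{k-1}M(\mathbf A-\mathbf DC).$$

Collecting the terms in $C$ gives $W(M\mathbf D)C=\sum_{k\ge1}w_k(M\mathbf D)^{k-1}M\mathbf A$, which is (4).

The right side of (4) is continuous in $C$ and bounded by $|\gamma|\sum_k|\chi_k|\bar D^k$. This gives the uniform bound, and existence follows from Brouwer's theorem. If $\chi\equiv\delta$, the right side is a contraction, because $A'=D$.

(ii) By (4), $\tau=H(v)$ with $H(v)=v-\delta A(v)$. Here $0<H'=1-\delta D\le2$ and $|H(v)|\le|v|+|\gamma|$. The density of $v_i$ is $\sigma^{-1}h(H(v)/\sigma)H'(v)$, and C1 gives both bounds. ∎

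**Lemma 1.** Under C2 and C3, $C(\tau)\to0$ as $\tau\to-\infty$. There is a $\tau_0$ such that every $v_x(\tau)$ is continuous and strictly increasing on $(-\infty,\tau_0]$.

**Proof.** Denote the right side of (4) by $\Gamma(v)$. The factor $\chi(M\mathbf D)$ is bounded and Lipschitz in $v$, since $D$ is Lipschitz and $\sum_kk|\chi_k|\bar D^{k-1}<\infty$. On the convex set $\{\max_xv_x\le-R\}$, both $A(v_x)$ and $A'(v_x)=D(v_x)$ tend to zero uniformly as $R\to\infty$. So do the supremum and the Lipschitz constant of $\Gamma$ on that set.

Since $C$ is bounded, $\max_xv_x(\tau)\to-\infty$ as $\tau\to-\infty$. Hence $C(\tau)\to0$. For $\tau_1,\tau_2$ below some $\tau_0$, we also have

$$\|C(\tau_1)-C(\tau_2)\|\le\tfrac13\{|\tau_1-\tau_2|+\|C(\tau_1)-C(\tau_2)\|\}.$$

Thus $C$ has Lipschitz constant at most $1/2$ there, and $v_x=\tau+x'\beta+C_x$ is continuous and strictly increasing. ∎

**Proof of Theorem 1.** *Step 1: matching the individual effects.* Multiplying $\tilde\tau,\tilde\gamma,\tilde\beta$ and $\tilde\epsilon$ by a positive constant multiplies $\tilde\nu$ by that constant and leaves $\tilde w$ unchanged. We may therefore assume that $\tilde\nu=\nu$, and prove the theorem with $\kappa=1$.

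Fix $x_*\in\mathcal X$, and let $a_*$ be the coordinate $F(v_{x_*})$ of $p$. By Lemma 1 and the boundedness of $C$, for each small $u>0$ there is exactly one $\tau=t(u)$ with $a_*=u$. The function $t$ is continuous and increasing, and

$$\nu\{u_1<a_*\le u_2\}=t(u_2)-t(u_1).$$

The same holds for $\tilde t$, so $\tilde t-t$ is constant near zero. Moving this constant from $\tilde\tau$ to $\tilde\epsilon$, we may assume that $\tilde t=t$.

For small $u_0$, the support of $\nu$ in $\{a_*<u_0\}$ is the continuous curve $u\mapsto p(t(u))$, parametrised by its coordinate $a_*$. The two supports coincide. Hence $\tilde p(\tau)=p(\tau)$ for all sufficiently negative $\tau$.

*Step 2: matching the errors in the tail.* Put $g=\tilde F^{-1}\circ F$. For sufficiently negative $\tau$, Step 1 gives

$$\tilde v_x=g(v_x),\qquad \tilde v_x+\tilde\gamma=g(v_x+\gamma).$$

As $\tau$ varies, $v_x$ covers a half-line. So

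$$g(y+\gamma)=g(y)+\tilde\gamma\tag{9}$$

for all sufficiently negative $y$. Also

$$g(v_x)-v_x=x'(\tilde\beta-\beta)+\tilde C_x-C_x.$$

By Lemma 1, $g(y)-y$ has a limit $c_0$ as $y\to-\infty$, and $c_0=x'(\tilde\beta-\beta)$ for every $x$. This proves the claim about $\beta$. Letting $y\to-\infty$ in (9) gives $\tilde\gamma=\gamma$.

On a left half-line, $g(y)-y$ is now periodic and has a limit, so it equals $c_0$. (This is the usual uniqueness argument for Abel's functional equation; see Kuczma, 1968.) It follows that $\tilde C=C$, $\tilde{\mathbf D}=\mathbf D$ and $\tilde{\mathbf A}=\mathbf A$ for sufficiently negative $\tau$.

*Step 3: matching the discount functions.* By (4) and Step 2,

$$(\chi-\tilde\chi)(M\mathbf D)\,M\mathbf A=0$$

for sufficiently negative $\tau$. Suppose that $\chi\ne\tilde\chi$, and write $\chi(z)-\tilde\chi(z)=z^ke(z)$, with $e$ analytic and $e(0)\ne0$. As $\tau\to-\infty$ we have $\mathbf D\to0$, so $e(M\mathbf D)$ is eventually invertible. Then $(M\mathbf D)^kM\mathbf A=0$.

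But every $D(v_x)$ and every $A(v_x)$ is nonzero with the sign of $\gamma$, and $M$ is a stochastic matrix. So no entry of $(M\mathbf D)^kM\mathbf A$ vanishes. This contradiction proves $\tilde\chi=\chi$, and hence $\tilde w=w$.

*Step 4: the whole error distribution.* If the equilibrium is unique for every $\tau$, then $v(\tau)$ is locally bounded and has a closed graph. It is therefore continuous, and $v_{x_*}$ takes every real value. The marginal of $\nu$ on the two coordinates belonging to $x_*$ then charges every neighbourhood of every point $(F(y),F(y+\gamma))$.

The same marginal is carried by the curve $\{(\tilde F(y),\tilde F(y+\gamma)):y\in\mathbb R\}$, which is closed in $(0,1)^2$. So (9) holds for all $y$, and $g(y)=y+c_0$ everywhere. ∎

**Lemma 2.** Suppose that there are no covariates. Given $v$ and $d_0=0$, the means of functions of $(d_1,\dots,d_T)$ are exactly the linear combinations of $1$ and the monomials $a^jq^k$ with $j\ge1$, $k\ge0$ and $j+k\le T$. Given $d_0=1$, the same holds with $a$ and $q$ exchanged.

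**Proof.** Denote the two spaces of means by $\mathcal P_0^T$ and $\mathcal P_1^T$. The case $T=0$ is clear, and

$$\mathcal P_0^T=a\mathcal P_1^{T-1}+(1-a)\mathcal P_0^{T-1}.$$

By induction, both summands lie in the stated span. The first is spanned by $a$ and the $a^jq^k$ with $j,k\ge1$ and $j+k\le T$. The second contains $(1-a)a^j$ for $0\le j<T$. Together they contain $1$ and all the stated monomials. The argument for $\mathcal P_1^T$ is symmetric. ∎

**Proof of Corollary.** Write $\vartheta=(\gamma,\alpha,\delta)$. Uniqueness means that $H(v)=v-\chi(D(v))A(v)$ is strictly increasing, so $\mu_{jk}(\vartheta)=\int a^jq^kH'$. These numbers are the moments of the finite measure $aq\,d\nu$ on the unit square, and so they determine $\nu$. Put

$$e_{jk}(\vartheta,\tilde\vartheta)=\mu_{jk}(\vartheta)\mu_{11}(\tilde\vartheta)-\mu_{jk}(\tilde\vartheta)\mu_{11}(\vartheta).$$

If all the $e_{jk}$ vanish at a point of $\Theta^2$, Theorem 1 applies. It gives $\tilde w=w$, so that $(\tilde\alpha,\tilde\delta)=(\alpha,\delta)$. Since $\tilde F=F=\Phi$, it also gives $\kappa=1$ and $\tilde\gamma=\gamma$.

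For complex $\gamma$ we have

$$|\Phi(v+\gamma)-\Phi(v+\operatorname{Re}\gamma)|\le|\operatorname{Im}\gamma|\,e^{(\operatorname{Im}\gamma)^2/2}\phi(v+\operatorname{Re}\gamma).$$

On a small complex neighbourhood of $\Theta$, therefore, $H'$ is holomorphic in $\vartheta$ and uniformly bounded, and $a^jq^k$ has Gaussian tails in $v$. So all the $e_{jk}$ are holomorphic on one neighbourhood of $\Theta^2$.

Their common zero sets for $j+k\le T$ form a decreasing sequence of analytic sets. Such a sequence is eventually constant on every compact set (Grauert and Remmert, 1984, Chapter 5). For some finite $T$, the common zeros in $\Theta^2$ are thus exactly the diagonal. ∎

**Proof of Proposition 2.** For $s\in[0,1]$, the function $k_s(z)=z/(1-sz)$ is strictly increasing on $(-1,1)$. A change of variable gives

$$K(s)=\int\psi(F(v))\{k_s(D(v-\gamma))-k_s(D(v))\}\,dv.$$

For every $s$, the expression in braces has the sign of

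$$\Delta(v)=D(v-\gamma)-D(v)=2F(v)-F(v-\gamma)-F(v+\gamma).$$

If $\Delta\equiv0$, then $D$ is periodic and vanishes at infinity, contrary to C2. So $\Delta$ has a constant nonzero sign on some interval. Any nonzero $\psi\ge0$ supported in the image of that interval under $F$ is relevant.

If the density $f$ of $F$ is symmetric and strictly unimodal, then $\Delta(v)=\int_0^{|\gamma|}\{f(v-u)-f(v+u)\}\,du$ has the sign of $F(v)-\frac12$. This gives the second claim. ∎

**Lemma 3.** Under the conditions of Theorem 2, the following hold uniformly in $s\in[0,1]$, $\delta$, $h$ and the initial conditions.

(a) The function $Z_i(s)$ and its first two derivatives are bounded by a variable $B_i$ with $EB_i^r=O(1/\sigma)$ for each $r\ge1$.

(b) There are functions $K_m$, converging uniformly to $K$ together with their first derivatives, such that

$$\sigma EZ_i(s)=h(0)(s-\delta)K_m(s)+O(\sigma^{-1}+e^{-cm}).$$

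The same relation holds for the derivatives in $s$.

(c) For large $n$, $\sigma EZ_i(\delta)^2\ge c$.

**Proof.** Drop the index $i$ and extend the history indefinitely. Given $(v,d_0)$, the sequences $(X_l)$ and $(Y_l)$ are independent, with independent Bernoulli$(a)$ and Bernoulli$(b)$ terms. Indeed, the chain can be constructed by reading its transitions from two such sequences. Let $Z^\circ$ be (7) computed from the infinite history. Then $Z=Z^\circ$, except on the event $\mathcal E$ that too few terms are observed, where $Z=0$.

Put $\rho(v)=a(1-a)+b(1-b)$. Since the errors have finite variance, $\int(1+|v|)\rho<\infty$. Choose $\eta>0$ with $\psi$ supported in $[2\eta,1-2\eta]$. Choose a compact interval $\mathcal I$ outside which $a$ and $b$ are both below $\eta$ or both above $1-\eta$. If $a<\eta$, Hoeffding's inequality gives

$$P(\bar X\ge2\eta\mid v)\le\frac{E\{\bar XI(\bar X\ge2\eta)\mid v\}}{2\eta}=\frac a{2\eta}P\{1+\mathrm{Bin}(m-1,a)\ge2\eta m\}=O(ae^{-cm}).$$

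The same argument applies to $\bar Y$ and to the upper tail. Hence $Q=\psi(\bar Y)-\psi(\bar X)$ satisfies

$$P(Q\ne0\mid v)=O(e^{-cm}\rho(v)),\qquad v\notin\mathcal I.\tag{10}$$

For $v\in\mathcal I$, each state has probability at least $c$ at every step. The number of visits to it then dominates a $\mathrm{Bin}(T-1,c)$ variable. As $m/T\to0$,

$$P(\mathcal E\mid v,d_0)=O(e^{-cm}),\qquad v\in\mathcal I.\tag{11}$$

Let $\ell$ be the number of terms of the sequence $(Y_{m+l}-X_{m+l})_{l\ge1}$ before its first zero. Given $v$, the variable $\ell$ is independent of $Q$, and is geometric with stopping probability $ab+(1-a)(1-b)$. This probability is positive and continuous in $v$, and tends to one at $\pm\infty$. So each conditional moment of $\ell$ is bounded in $v$.

We may take $B$ to be a constant times $I(Q\ne0)(1+\ell)^3$. Now use (10) outside $\mathcal I$, and use (11) with the Cauchy–Schwarz inequality on $\mathcal I$. Since the density of $v$ is at most $2L/\sigma$,

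$$EB^r=O(1/\sigma),\qquad E\{B^rI(\mathcal E)\}=O(e^{-cm}/\sigma).\tag{12}$$

This proves (a).

Let $\psi_m(u)=E\psi(\mathrm{Bin}(m,u)/m)$ be the Bernstein polynomial of $\psi$. Then $\psi_m\to\psi$ uniformly. Also $|\psi_m(u)|=O(u(1-u))$ uniformly in $m$, because $\psi$ has such a bound. Independence gives

$$E\{Z^\circ(s)\mid v,d_0\}=\{\psi_m(b)-\psi_m(a)\}\sum_{k=0}^m(sD)^k.\tag{13}$$

As $\bar D<1$, the sum and its derivative in $s$ differ from $1/(1-sD)$ and its derivative by $O(e^{-cm})$. Apply (5) and (12), together with

$$\int\{\psi_m(b)-\psi_m(a)\}=0,\qquad \frac{1-\delta D}{1-sD}=1+\frac{(s-\delta)D}{1-sD}.$$

This gives (b), with $K_m$ defined as in (6) from $\psi_m$. The convergence of $K_m$ and its derivative follows by dominated convergence.

Finally, relevance implies that $|\psi(b)-\psi(a)|\ge c$ on some bounded interval of $v$. By (5), that interval has probability at least $c/\sigma$ for large $\sigma$. Jensen's inequality, (13) and (12) give (c). ∎

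**Proof of Theorem 2.** Apply the inequality $\sup_{[0,1]}|g|\le|g(0)|+\int_0^1|g'|$ to the centred sums of $Z_i$ and of $\dot Z_i$. By Lemma 3(a), both are $O_p(\sqrt{n/\sigma})$ uniformly in $s$. Since $e^{-cm}=o(\sqrt{\sigma/n})$, Lemma 3(b) gives

$$\frac{\sigma}{nh(0)}\sum_iZ_i(s)=(s-\delta)K_m(s)+O_p(r_n)\tag{14}$$

uniformly in $s$, and likewise for the derivative. For large $m$ we have $\min|K_m|\ge c$. Comparing (14) at $\hat\delta$ and at $\delta$ proves (i).

If $0<\delta<1$, the left side of (14) changes sign on $[0,1]$ with probability tending to one. In that event $\sum_iZ_i(\hat\delta)=0$, and

$$\hat\delta-\delta=-\sum_iZ_i(\delta)\Big/\sum_i\dot Z_i(s_n)$$

for some $s_n$ between $\delta$ and $\hat\delta$. The sum of the derivatives equals $nh(0)\sigma^{-1}\{K(\delta)+o_p(1)\}$, both at $s_n$ and at $\hat\delta$.

The numerator has mean $O(n\sigma^{-2}+ne^{-cm}\sigma^{-1})=o(\sqrt{n/\sigma})$. By Lemma 3(a) and (c), its variance is of exact order $n/\sigma$, and its Lyapunov ratio of order four is $O(\sigma/n)$. It is therefore asymptotically normal.

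Finally, $\sum_iZ_i(\delta)^2$ divided by that variance tends to one in probability, by Chebyshev's inequality. Replacing $\delta$ by $\hat\delta$ changes this sum by at most $2|\hat\delta-\delta|\sum_iB_i^2=o_p(n/\sigma)$. This proves (ii). ∎

**Lemma 4.** If $F=\Phi$, $\gamma>0$ and $0\le\delta\le1$, then

$$\partial_\gamma G_1>0,\qquad\partial_\delta G_1<0,\qquad\partial_\gamma G_2<0,\qquad\partial_\delta G_2<0.$$

**Proof.** For $j,k\ge1$, put $I_{jk}=\int a^jq^k$ and $\lambda_{jk}=-\partial_\gamma\log I_{jk}$. The substitution $v\mapsto-v-\gamma$ shows that $I_{jk}=I_{kj}$.

Let $E_{jk}$ denote expectation under the density $a^jq^k/I_{jk}$. The normal hazard $\omega(v)=\phi(v+\gamma)/q$ is strictly increasing, and $\lambda_{jk}=kE_{jk}\omega$. Since $a$ is also strictly increasing,

$$\lambda_{j+1,k}-\lambda_{jk}=k\operatorname{Cov}_{jk}(\omega,a)/E_{jk}a>0.$$

By symmetry, $\lambda_{jk}$ is strictly increasing in both indices.

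Note that $1-D=a+q$ and $1-\delta D=1-\delta+\delta(a+q)$. Put

$$s_1=\frac{\int aq(a+q)}{\int aq}=\frac{2I_{21}}{I_{11}},\qquad s_2=\frac{\int aq(a+q)^2}{\int aq(a+q)}=\frac{I_{31}+I_{22}}{I_{21}}.$$

Both have negative derivatives in $\gamma$, by the monotonicity of $\lambda_{jk}$. Also $s_2>s_1$, by the Cauchy–Schwarz inequality. Now

$$1-G_1=\frac{s_1(1-\delta+\delta s_2)}{1-\delta+\delta s_1}.$$

The partial derivatives of the right side in $s_1$ and $s_2$ are non-negative and not both zero. Its derivative in $\delta$ has the sign of $s_2-s_1$. This proves the claims about $G_1$.

Next,

$$G_2=\frac{(1-\delta)I_{22}+2\delta I_{32}}{(1-\delta)I_{11}+2\delta I_{21}}.$$

The logarithmic derivative of the numerator in $\gamma$ is at most $-\lambda_{22}$. That of the denominator is at least $-\lambda_{21}$. As $\lambda_{22}>\lambda_{21}$, we obtain $\partial_\gamma G_2<0$.

By (8), $\partial_\delta G_2$ has the sign of $-\operatorname{Cov}_{11}(aq,D)$. Both $aq$ and $D$ are strictly decreasing functions of $|v+\gamma/2|$. For $aq$ this follows from symmetry and strict log-concavity, and for $D$ from symmetry and $D'=\phi(v+\gamma)-\phi(v)$. The covariance is therefore positive. ∎

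**Proof of Theorem 3.** (i) Take two distinct points, labelled so that $\tilde\gamma\ge\gamma$. If $\tilde\delta\ge\delta$, Lemma 4 shows that $G_2$ is strictly smaller at $(\tilde\gamma,\tilde\delta)$. If $\tilde\delta<\delta$, it shows that $G_1$ is strictly larger there. The same signs make the Jacobian determinant negative.

(ii) Put $\zeta_i=(\xi_{i2},\xi_{i3})'-G(\theta)\xi_{i1}$, so that $\hat G-G(\theta)=\sum_i\zeta_i/\sum_i\xi_{i1}$. The $\xi_{ij}$ are bounded. Given $v_i$, they are nonzero with probability $O(aq)$, so they are nonzero with probability $O(1/\sigma)$. By (5), $E\xi_{i1}$ is of exact order $1/\sigma$, and $E\zeta_i=O(\sigma^{-2})$. Hence $\hat G-G(\theta)=O_p(r_n)$.

By (i), $G$ has a Lipschitz inverse on the image of the compact parameter set. Since $\|G(\hat\theta)-G(\theta)\|\le2\|\hat G-G(\theta)\|$, the rate follows.

Patterns starting with 0110 or 1001 give $\zeta_i=(1,0)'$. The patterns 01010 and 10101 give $\zeta_i=(-1-G_1,1-G_2)'$, where $G_2<1$. For $|v_i|\le1$, each of the two kinds has probability at least $c$ from either initial state. So the eigenvalues of $\sigma\operatorname{Var}(\zeta_i)$ stay away from zero and infinity.

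If $n/\sigma^3\to0$, the mean of $\sum_i\zeta_i$ is $o(\sqrt{n/\sigma})$. Along any subsequence on which $\sigma\operatorname{Var}(\zeta_i)$ and $h(0)$ converge, Lyapunov's theorem gives a centred normal limit for $\sqrt{\sigma/n}\sum_i\zeta_i$. By Chebyshev's inequality, $(\sigma/n)\sum_i\hat\zeta_i\hat\zeta_i'$ converges to its covariance matrix. As $\theta$ is interior, $G(\hat\theta)=\hat G$ with probability tending to one. The delta method gives the standard normal limit along every such subsequence, and hence along the whole sequence.

(iii) Put $y=v+\gamma/2$. The reflection $y\mapsto-y$ exchanges $a$ and $q$. Let $\tau_i$ be normal with standard deviation $\sigma/u$, centred at the value of $\tau$ for which $y=0$. The density of $y$ is then $k(y)/\sigma$, where

$$k(y)=u\,\phi\Big(\frac u\sigma\int_0^y(1-\delta D)\Big)(1-\delta D)$$

is even. Let $P(d_0=1\mid y)=\pi(y)$ satisfy $\pi(-y)=1-\pi(y)$. The law of the runs pattern is then invariant under exchanging 0 and 1. By Lemma 2, for four waves and given $\sigma$ it is determined by the six integrals $\int(1-\pi)gk\,dy$ with

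$$g=aq,\quad aqD,\quad a,\quad a^2,\quad a^3,\quad aq(a-q).$$

For the reference model take $u=1$ and $\pi=\pi_0$, where $\pi_0$ is $0$ for $y<-1$, $1/2$ for $|y|\le1$, and $1$ for $y>1$.

The first two functions are even, so their integrals equal $\frac12\int gk\,dy$ whatever $\pi$ is. These two integrals are continuously differentiable in $(u,\gamma,\delta,1/\sigma)$, including at $1/\sigma=0$. There, both are proportional to $u$ and their ratio is $G_1$. Their Jacobian in $(u,\gamma)$ is thus nonsingular, by Lemma 4. By the implicit function theorem, for $(\tilde\delta,1/\sigma)$ near $(\delta,0)$ some $(\tilde u,\tilde\gamma)$ matches both integrals of the reference model. Moreover, $(\tilde u,\tilde\gamma)\to(1,\gamma)$ as $(\tilde\delta,1/\sigma)\to(\delta,0)$.

With $\pi=\pi_0$, the discrepancies in the other four integrals tend to zero, by dominated convergence. The odd parts of the four functions are $(a-q)/2$ times

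$$1,\qquad 1-D,\qquad (1-D)^2-aq,\qquad 2aq.$$

As $v\to\infty$, each term of the list $1,\ D,\ aq,\ D^2$ is of smaller order than the one before. So the four odd parts are linearly independent on $\mathbb R$. Being analytic, they are also linearly independent on $[-1,1]$, and their Gram matrix there with weight $k$ has a nonsingular limit.

We can therefore remove the four discrepancies by adding to $\pi_0$ a linear combination of these odd parts, restricted to $[-1,1]$, with coefficients tending to zero. For $(\tilde\delta,1/\sigma)$ close enough to $(\delta,0)$, the result takes values in $[0,1]$. It has the required symmetry, and all six integrals now agree. ∎

**Proof of Theorem 4.** The law of the data depends only on the law of $v_i$. Take $\delta_0=1/2$ with $h_0=\phi$, and $\delta_1=\delta_0+\eta$ with $0<\eta\le1/4$. Put

$$H_j(v)=v-\delta_jA(v),\qquad R=\frac{H_0'}{H_1'}=1+\frac{\eta D}{1-\delta_1D},\qquad t(u)=\frac{H_0(H_1^{-1}(\sigma u))}{\sigma}.$$

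Then $R=1+O(\eta)$, and $R$ has Lipschitz constant $O(\eta)$. Also $t(0)=O(\eta/\sigma)$ and $t'(u)=R(H_1^{-1}(\sigma u))$.

First let $h_1(u)=\phi(t(u))t'(u)$. The models $(\delta_1,h_1)$ and $(\delta_0,h_0)$ give the same law of $v_i$. We have $h_1(0)=\phi(0)+O(\eta)$ and $h_1\le\phi(0)+O(\eta)$, and the Lipschitz constant of $h_1$ is at most $\sup|\phi'|+O(\eta\sigma)$. So $h_1$ satisfies C1 when $\eta=c/\sigma$ and $c$ is small.

Next let $h_2(u)=\phi(t(u))/N$, where $N$ is the normalising constant. Write $E_0$ and $\operatorname{Var}_0$ for moments under $(\delta_0,h_0)$. Since $\int|D|=|\gamma|$,

$$N=E_0\{1/R(v_i)\}=1+O(\eta/\sigma).$$

So $h_2$ satisfies C1 for small $\eta$. The likelihood ratio of $v_i$ under $(\delta_1,h_2)$ against $(\delta_0,h_0)$ is $1/(NR)$. The chi-squared divergence is $\operatorname{Var}_0(1/R)/N^2=O(\eta^2/\sigma)$. With $\eta=c\sqrt{\sigma/n}$ and $c$ small, the two laws of the whole sample are within $1/2$ in total variation.

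In either construction, every estimator errs by at least $\eta/2$ with probability at least $1/4$ under one of the two models. The larger of the two values of $\eta$ is at least $cr_n/2$, which proves the theorem. ∎
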